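# How Long Coexistence Lasts in a Stochastic Imitation Dynamics with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ individuals who play a two-strategy snowdrift game and imitate each other by the linear pairwise comparison rule, using remembered payoffs. Let $\tau$ be the mean fixation time, maximized over initial histories. We show that every fixed nontrivial memory of bounded length strictly lowers the exponential growth rate of $\tau$. We then obtain sharp asymptotics for two types of long memory. If payoffs are observed with a lag $r\to\infty$, where $r=N^{o(1)}$, then
$$\log\tau=(2\alpha+o(1))Ne^{-\beta r}+O(r\log N),$$
where $\alpha\le\beta<1$ are the invasion rates of the two strategies. If the past is instead averaged over a time scale $r\to\infty$, $r\le N$, with a smooth, nonincreasing, exponentially decaying kernel $k$ such that $\gamma=-k'(0)/k(0)>0$, then
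$$\log\tau=(C_*+o(1))\,\gamma N/r+O(\log N).$$
Here $C_*$ is an explicit integral that depends only on the mixed equilibrium. A lag of $\beta^{-1}\log N$ therefore reduces $\log\tau$ to $O(\log^2N)$, whereas a fading memory of the same length leaves it of order $N/\log N$.

## 1 Introduction

Evolutionary game theory explains the coexistence of cooperators and defectors in the snowdrift (Hawk–Dove) game by the advantage that each strategy has when it is rare. In a finite population of imitators, coexistence is nevertheless temporary, because chance eventually removes one strategy. The time until this fixation is the natural measure of stability. For memoryless individuals it can be computed from the formulas for birth–death chains, and it grows exponentially with the population size $N$ (Antal and Scheuring, 2006).

Real individuals act on old information. In infinite populations, a delay can destabilize the mixed equilibrium and produce oscillations (Tao and Wang, 1997; Alboszta and Miękisz, 2004). Aydogmus and Kang (2023) connected these delay equations to finite populations by extending the approximation theorem of Benaïm and Weibull (2003). For a fixed memory, they bounded the mean fixation time below by an exponential in $N$, provided the process starts in the basin of an interior attractor. Their bound does not identify the exponent or its dependence on the memory. It leaves open whether memory helps or harms coexistence, and how much memory a population of a given size can bear.

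Several studies touch on these questions. Mohamadichamgavi and Broom (2024) computed fixation times of a delayed Moran process numerically. Schwartz et al. (2015) formulated a variational problem for extinction with delay and treated small delays perturbatively. Lipshutz (2018) proved variational bounds on exit times of delay diffusions. Coghi et al. (2025) found that time-averaged feedback lowers the escape barrier of an Ornstein–Uhlenbeck process. Podgaetsky et al. (2026) found that a delayed force can make escape from a well logarithmically fast. They set aside the case in which the oscillation saturates, which is the case that arises in imitation. We know of no earlier rigorous evaluation of the fixation exponent for long memories.

In this study we answer both questions for the snowdrift game under the linear pairwise comparison rule. Any fixed nontrivial memory of bounded length shortens coexistence by an exponential factor. For long memories, the size of the loss depends on how the past is weighted. With a discrete delay $r$, the exponent decays exponentially in $r$, and the critical delay is of order $\log N$. With a smoothly fading memory it decays like $1/r$, and the fixation time stays superpolynomial while $r=o(N/\log N)$. In both cases we find the leading constant, and our upper bounds hold for every initial history.

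For a discrete delay, fixation occurs in the troughs of a large oscillation (compare Fowler, 1982). We analyze a trough with the backward equation for a time-dependent birth–death process (Kendall, 1948). The harder step is to exclude long survival in a rapid oscillation. Rapid oscillations are known to be non-generic (Mallet-Paret and Walther, 1994; Feng, 2025), but we need a quantitative statement for perturbations of size $N^{-1/2}$. We obtain it by an area argument that combines the planar projection of Kaplan and Yorke (1975) with a positivity property due to Mallet-Paret and Nussbaum (2013). For a fading memory we reduce the process to a weakly damped oscillator. We then use averaging over energy levels (Freidlin and Wentzell, 2012) and perturbed test functions (Feng and Kurtz, 2006).

Section 2 introduces the model. Section 3 states the three theorems, and Section 4 derives the critical lengths of memory. Section 5 discusses the results and their limitations. All proofs are in Section 6.

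## 2 Notation and the Model

Consider a symmetric game with strategies A and B and payoffs $a_{ij}$. If the frequency of A is believed to be $y$, the payoff advantage of A is
$$h(y)=\alpha(1-y)-\beta y=\kappa(p-y).$$
Here $\alpha=a_{AB}-a_{BB}$, $\beta=a_{BA}-a_{AA}$, $\kappa=\alpha+\beta$ and $p=\alpha/\kappa$. Throughout we assume
$$0<\alpha\le\beta<1.$$
Positivity makes this a snowdrift game with mixed equilibrium $p$. The inequality $\alpha\le\beta$ is a choice of labels, and $\beta<1$ keeps the imitation probabilities below inside $(0,1)$.

We write $q=1-p$, $w(x)=x(1-x)$ and $\operatorname{logit}x=\log(x/(1-x))$. Positive constants $c,C$ may change from line to line. They do not depend on $N$, on the history, or on $r$ when $r\to\infty$.

### 2.1 Stochastic model

Let $\delta=1/N$. The frequency $X(t)\in\{0,\delta,\dots,1\}$ of A is constant on each interval $[j\delta,(j+1)\delta)$. A *history* is any such step function on $(-\infty,0]$. A *memory* is a probability measure $K$ on $[0,\infty)$, and the remembered frequency is
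$$Y(t)=\int X(t-s)\,K(ds).$$
At each time $t\in\{0,\delta,2\delta,\dots\}$, a random individual meets a random role model and copies her with a probability that is linear in the remembered payoff difference:
$$\Pr[X(t+\delta)=X(t)\pm\delta\mid\text{past}]=w(X(t))\,\frac{1\pm h(Y(t))}{2}.\tag{1}$$
Otherwise $X$ does not move. We call $h(Y)$ the *bias*. The fixation time and its largest mean are
$$T=\inf\{t\ge0:X(t)\in\{0,1\}\},\qquad \tau=\sup_{\text{histories}}\mathbb E\,T.$$

### 2.2 Mean-field equation and two types of memory

Rule (1) is the local update rule of Traulsen et al. (2005) with remembered payoffs. Its mean-field equation is the delayed replicator equation studied by Aydogmus and Kang (2023):
$$\dot x(t)=w(x(t))\,h\Big(\int x(t-s)\,K(ds)\Big).$$
Their example derives this equation from a rule in which only better-paid individuals are copied. Under that rule a large memoryless snowdrift population never fixes, so we use (1) to compare memories.

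A *lag* $r$ means that $Y(t)=X(t-r)$. Rounding $r$ up to a multiple of $\delta$ does not change the process, and we assume that this has been done. A *fading memory* of length $r$ means that $K(ds)=r^{-1}k(s/r)\,ds$, where the fixed kernel $k$ satisfies the following assumption.

**(F)** The function $k$ is a nonincreasing $C^3$ probability density on $[0,\infty)$. It decays exponentially, as do its first three derivatives, and $\gamma:=-k'(0)/k(0)>0$.

Examples are $k(s)=e^{-s}$ and the finite memory $k(s)=5(1-s)_+^4$.

## 3 Results on Absorption Times

### 3.1 Memory shortens coexistence

Define
$$V_0=\int_0^p\log\frac{1+h(x)}{1-h(x)}\,dx.$$

**Theorem 1.** *Without memory, $N^{-1}\log\tau\to V_0$. If $K$ is fixed, has bounded support and satisfies $K(\{0\})<1$, then*
$$\limsup_{N\to\infty}N^{-1}\log\tau<V_0.$$

The first assertion is classical and is included for comparison. The proof is in Section 6.2.

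### 3.2 Discrete delays

Call a history *falling* if $X\ge1-r^{-2}-\delta$ on $[-r,0]$ and $X(0)\le1-r^{-2}$. It describes a population that a rare strategy B is about to invade. A *rising* history is defined in the same way, with $1-X$ in place of $X$.

**Theorem 2.** *Consider a lag $r=r_N\to\infty$ with $\log r=o(\log N)$, and put $\Lambda=2\alpha Ne^{-\beta r}$.*

*(a) We have $\log\tau=(1+o(1))\Lambda+O(r\log N)$.*

*(b) Suppose that $\alpha<\beta$, that $\Lambda\to\lambda\in[0,\infty)$, and that the initial history is falling. Then A dies out with probability tending to one, and $T/(r+\log N)$ is tight. The number of downcrossings of $[1/4,3/4]$ before fixation converges in law to the geometric distribution on $\{1,2,\dots\}$ with success probability $e^{-\lambda}$.*

Part (b) describes the critical window. If $\beta r=\log N+s$, each trough eliminates A with limiting probability $\exp(-2\alpha e^{-s})$. The proof occupies Sections 6.3–6.5.

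### 3.3 Distributed delays

Let $\Phi(z)=\log(q+pe^z)-pz$, and define
$$G(E)=\frac{\int(pe^z+qe^{-z})\sqrt{(E-\Phi(z))_+}\,dz}{\int\sqrt{(E-\Phi(z))_+}\,dz},\qquad C_*=2\int_0^\infty\frac{dE}{G(E)}.$$
The function $G$ is positive and continuous, with $G(0+)=1$. It grows exponentially, because for large $E$ a fixed fraction of the weight lies in $|z|\ge E/2$. Hence $0<C_*<\infty$.

**Theorem 3.** *Consider a fading memory satisfying (F), of length $r=r_N\to\infty$ with $r\le N$. Then*
$$\log\tau=(C_*+o(1))\,\frac{\gamma N}{r}+O(\log N).$$

The leading term depends on the kernel only through the initial rate of forgetting $\gamma/r$. It depends on the game only through $p$, so it does not involve the intensity of selection. The proof is in Sections 6.6 and 6.7.

## 4 Critical Lengths of Memory

The two types of memory lose their long-lived coexistence on different scales.

**Corollary 1.** *(i) Consider a lag with $r/\log N\to c>0$. If $\beta c<1$, then $\log\tau=N^{1-\beta c+o(1)}$, and $\log T/\log\tau\to1$ in probability from falling histories. If $\beta c>1$, then $\log\tau=O(\log^2N)$.*

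*(ii) Consider a fading memory satisfying (F), with $r\to\infty$. If $r=o(N/\log N)$, then $\log\tau\sim C_*\gamma N/r$, and $\log T/\log\tau\to1$ in probability from a constant history nearest to $p$. If $N/\log N\le r\le N$, then $\tau\le N^C$.*

The theorems also apply when $N\to\infty$ with the memory held fixed, which is the setting of Aydogmus and Kang (2023).

**Corollary 2.** *For fixed $r$, let $V^-(r)$ and $V^+(r)$ be the lower and upper limits of $N^{-1}\log\tau$. As $r\to\infty$, we have $V^\pm(r)\sim2\alpha e^{-\beta r}$ for a lag, and $V^\pm(r)\sim C_*\gamma/r$ for a fading memory satisfying (F).*

Both corollaries are proved in Section 6.8.

## 5 Conclusion and Discussion

For the dynamics studied here, the length of a memory says little about its effect. An individual with a lag ignores the recent past entirely. She keeps abandoning a strategy for $r$ time units after it has become rare, which drives its frequency down to order $e^{-\beta r}$. An individual with a fading memory reacts at once, although weakly. The population then behaves like an oscillator with friction $\gamma/r$, and noise must work against this friction to reach the boundary.

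Our results have limitations. They concern two strategies, and the constants are specific to rule (1). We do not prove that $V^-(r)=V^+(r)$ for fixed $r$. Beyond the critical lag, our bound for arbitrary histories is $\exp(O(r\log N))$, and the much shorter time in Theorem 2(b) is proved only under the hypotheses stated there. Finally, (F) excludes the uniform sliding window, for which $\gamma=0$.

## 6 Proofs

We write $\Delta$ for the increment over one step and $\mathbb E_t$ for conditional expectation at the start of that step. The variable $\zeta=N\Delta X\in\{0,\pm1\}$ satisfies $\mathbb E_t\zeta=w(X)h(Y)$ and $\mathbb E_t\zeta^2=w(X)$. Sums over time and stopping times refer to multiples of $\delta$.

### 6.1 Preliminaries

Let $I(g|h)$ be the relative entropy of a $\pm1$-valued variable of mean $g$ with respect to one of mean $h$.

**Lemma 1.** *The following hold for every memory.*

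*(i) $\Pr[T\le1]\ge\exp(-CNw(X(0)))$.*

*(ii) If from every history there is a stopping time $\sigma$ with $\mathbb E\sigma\le t$ and $\Pr[T\le\sigma]\ge p_0$, then $\tau\le t/p_0$.*

*(iii) Let $\mathbb Q$ be the law obtained by replacing the bias with an adapted bias $g$. If the event $\mathcal A$ is determined by a bounded stopping time $\sigma$, then*
$$-\mathbb Q(\mathcal A)\log\Pr(\mathcal A)\le\log2+\mathbb E_{\mathbb Q}\sum_{t<\sigma}w(X)\,I(g|h(Y)).$$

*Proof.* (i) Suppose that $j=NX(0)\le N/2$; the other case is symmetric. The probability of moving down in $j$ of the first $N$ steps and resting in the others is at least
$$\binom Nj\frac{j!}{N^j}\Big(\frac{1-\beta}{4}\Big)^j\Big(1-\frac jN\Big)^N\ge e^{-Cj}.$$

(ii) By (i), $\tau$ is finite. Restarting at $\sigma$ gives $\tau\le t+(1-p_0)\tau$.

(iii) The expectation is the relative entropy of the two laws up to time $\sigma$. It dominates the relative entropy of the two laws of the indicator of $\mathcal A$. ∎

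### 6.2 Proof of Theorem 1

Let $K$ be supported in $[0,r]$. By time $(N+1)\lceil r+1\rceil$ there is a time $t\ge0$ with $X(t)=\min_{[t-r,t]}X$. Otherwise we could step backwards $N+1$ times, lowering $X$ by at least $\delta$ each time. Restart the clock at the first such time, and put $x_0=X(0)$.

Fix a small $\eta>0$. Outside $(\eta,1-\eta)$, Lemma 1(i) gives fixation with probability at least $e^{-C\eta N}$, with $C$ independent of $\eta$. So assume $x_0\in(\eta,1-\eta)$, and put
$$b(x)=\max(h(x),\eta),\qquad g(x,y)=\min(h(y),-b(x)),\qquad J(x,y)=\frac{I(g(x,y)|h(y))}{|g(x,y)|}.$$
The function $J$ is continuous and nonincreasing in $y$. Write $\ell(b)=\log\frac{1+b}{1-b}$. Since $I(-b|b)=b\,\ell(b)$, we have $J(x,x)\le\ell(b(x))$.

Let $\mathbb Q$ use the bias $g(X,Y)$ until $X\le\eta$ or until time $\lceil5/\eta^2\rceil$. Put $Z(t)=x_0+\sum_{s<t}\delta\,w(X)g$. Then $Z$ is nonincreasing, and Doob's inequality gives $\sup|X-Z|\to0$ in $\mathbb Q$-probability. While $|X-Z|\le\eta/2$, the speed of $Z$ is at least $\eta^2/4$. So, with $\mathbb Q$-probability tending to one, $X$ reaches $[0,\eta]$ and $Y\ge X-o(1)$ on the way. The entropy in Lemma 1(iii) is
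$$N\,\mathbb E_{\mathbb Q}\sum J(X,Y)|\Delta Z|\le N\int_0^{x_0}\ell(b(x))\,dx+o(N)\le N(V_0+C\eta+o(1)).\tag{2}$$
Lemma 1 now gives $\limsup N^{-1}\log\tau\le V_0$.

Without memory, the gambler's ruin formula shows that an excursion from a state nearest to $p$ reaches $\{0,1\}$ with probability $O(e^{-NV_0})$. Here we use $\alpha\le\beta$. This proves the first assertion.

Now suppose $K([s_0,\infty))>0$ for some $s_0\in(0,p/4]$. We improve the rate in (2) by a constant independent of $\eta$. If $x_0<3p/4$, the integral omits $[3p/4,p]$, which is such an improvement.

Otherwise, consider times with $Z(t)\in[p/4,p/2]$. During $[t-s_0,t]$, the path $Z$ lies in $[p/4,3p/4]$, where its speed is bounded below independently of $\eta$. Hence $Y(t)\ge X(t)+c_1$ with probability tending to one. On $[p/4,p/2]$ we have $b=h$ and $J(x,x+c_1)\le\ell(h(x))-c_2$. Neither $c_1>0$ nor $c_2>0$ depends on $\eta$. Letting $\eta\to0$ completes the proof. ∎

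### 6.3 One swing of the oscillation

In Sections 6.3–6.5 we work under the assumptions of Theorem 2, and write $\eta=r^{-2}$ and $U=\operatorname{logit}X$. When $Nw(X)\ge2$,
$$\Delta U=\frac{\zeta\delta}{w(X)}+O\Big(\frac{\zeta^2\delta^2}{w(X)^2}\Big),\qquad \mathbb E_t\Delta U=\delta h(Y)+O\Big(\frac{\delta^2}{w(X)}\Big).\tag{3}$$

We also use the following observation and its mirror image.

**(D)** A stay in $0<X<\eta$ with bias at least $\alpha/2$ has mean duration $O(\log N)$.

Indeed, for a large constant $C_1$, the mean increment of $\log(NX+C_1)$ during such a stay is at least $c\delta$ per step.

**Lemma 2.** *Start from a falling history. There is a stopping time $\sigma$ with $\mathbb E\sigma\le C(r+\log N)$ such that, uniformly in the history,*
$$\Pr[X(\sigma)=0]=\exp\big(-(1+o(1))\Lambda+o(1)\big).$$
*Outside an event of probability $o(e^{-2\Lambda})$, the path crosses $[1/4,3/4]$ exactly once by time $\sigma$, and either $X(\sigma)=0$, or $\sigma\ge r$ and the history at $\sigma$ is rising. The same holds with A and B exchanged and $\Lambda$ replaced by $\Lambda'=2\beta Ne^{-\alpha r}$.*

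*Proof. Step 1: the descent.* Let $n_0=3+4/\alpha$ and
$$Z(t)=\sum_{s<t}\mathbf 1\{w(X(s))\ge r^{-n_0}\}\,\big(\Delta U(s)-\delta h(Y(s))\big).$$
Say that the swing *aborts* when $|Z|$ exceeds $r^{-2}$ before time $2r$. By (3) and Azuma's inequality, this has probability at most $2\exp(-cNr^{-2n_0-5})=o(e^{-2\Lambda})$.

Let $t_1$ be the first time at which $X\le\eta/2$. Let $\sigma$ be the first time after $t_1$ at which $X=0$ or $X\ge\eta$, or the abort time if that is earlier.

On $[0,r]$ the bias is $-\beta+O(\eta)$. Without an abort we therefore have
$$U(t)=U(0)-\beta t+O(\eta\log r)\quad(0\le t\le t_1),\qquad t_1=\frac{4\log r}{\beta}+O(1).\tag{4}$$
After $t_1$, the frequency stays below $\eta$, falls to about $r^{-n_0}$, and cannot exceed $2r^{-n_0}$ again before time $r$. Since $|h|<1$, on $[r,r+t_1]$ it is at most $3r^{-n_0}e^{t_1}<\eta$. Thus, without an abort, $X(\sigma)\ge\eta$ implies that $\sigma>t_1+r$ and that the history at $\sigma$ is rising. The bound on $\mathbb E\sigma$ follows from (D).

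*Step 2: the trough.* Condition on the path up to $t_1<\sigma$. Put $g(s)=h(X(t_1+s-r))$ for $0\le s<r$, and $g(s)=\alpha$ for $s\ge r$. This function is known at time $t_1$. Before $\sigma$, the bias at time $t_1+s$ is $g(s)+O(\eta)$.

For a large constant $L$, define $\theta_\pm>0$ by
$$\coth\frac{\theta_\pm(s)}2=m_\pm(s):=\int_s^\infty\exp\Big(-\int_s^{s'}(g\pm L\eta)\Big)\,ds'.$$
Since $m_\pm\ge1/(\alpha+L\eta)$ and $\alpha<1$, the functions $\theta_\pm$ are well defined and bounded. The equation $m_\pm'=(g\pm L\eta)m_\pm-1$ becomes
$$\theta_\pm'=\psi(\theta_\pm,g)\mp L\eta\sinh\theta_\pm,\qquad \psi(\theta,g):=\cosh\theta-1-g\sinh\theta.$$

Let $f_\pm(t)=\exp(-\theta_\pm(t-t_1)NX(t))$. We have $\mathbb E_te^{-\theta\zeta}=1+w(X)\psi(\theta,h(Y))$ and $|\psi|\le C\theta$. Since $X<\eta$ before $\sigma$,
$$\log\frac{\mathbb E_tf_\pm(t+\delta)}{f_\pm(t)}=X\big(\pm L\eta\sinh\theta_\pm+O(\eta\theta_\pm)\big).$$
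For large $L$, therefore, $f_+$ is a submartingale and $f_-$ is a supermartingale up to $\sigma$.

Both equal $1$ when $X=0$. For $s\ge r$, $\theta_+(s)$ is a constant bounded away from zero, so $f_+(\sigma)\le e^{-cN\eta}$ at a rising history. Optional stopping places the probability of $X(\sigma)=0$ between the averages of $\exp(-\theta_\pm(0)NX(t_1))$, up to an error $o(e^{-2\Lambda})$.

*Step 3: the constant.* Define $\bar x$ by $\operatorname{logit}\bar x(t)=U(0)-\beta t$, and put $t=s+t_1-r$. By (4),
$$g(s)=-\beta+\kappa(1-\bar x(t))+O(\eta\log r)\qquad(s\ge0).$$
We have $(\log\bar x)'=-\beta(1-\bar x)$ and $e^{\beta t}=e^{U(0)}(1-\bar x)/\bar x$. So the integrand of $m_\pm(0)$ at $s$ is
$$(1+o(1))\,X(t_1)\,e^{\beta r}\;\bar x(t)^{\alpha/\beta}(1-\bar x(t))\;e^{O(s\eta\log r)}.$$
The factor $\bar x^{\alpha/\beta}(1-\bar x)$ is a fixed, exponentially decaying profile centered at $s=r+O(\log r)$. Its integral over the line is $1/\alpha$. Since $r\eta\log r\to0$, dominated convergence gives $m_\pm(0)\sim X(t_1)e^{\beta r}/\alpha\to\infty$. Hence
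$$\theta_\pm(0)NX(t_1)\sim\frac{2NX(t_1)}{m_\pm(0)}\sim\Lambda.$$
The mirror statement has the same proof, with the same $n_0$. ∎

### 6.4 Leaving the rapid oscillations

Fix any history with $0<X(0)<1$. For $(a,b)\in[0,N^{-1/2}]^2$ we define a deterministic path $x$. It equals the history for $t\le0$, and $u=\operatorname{logit}x$ satisfies
$$u(t)=U(0)+\int_0^th(x(s-r))\,ds+a\frac tr+b\frac{t^2}{r^2}\quad(0\le t\le r),\qquad u'(t)=h(x(t-r))\quad(t>r).$$
In particular, $u'=h(x(t-r))+O(N^{-1/2})$ and $|u'|\le1$.

**Lemma 3.** *For large $N$ there are parameters $(a,b)$ and an integer $t_*\in[r,Cr\log N]$ such that $x\ge1-\eta/2$ on $[t_*-r,t_*]$.*

*Proof. Step 1: central times.* Fix a small $\rho>0$, and put $\ell=4/(\kappa\rho)$ and $\Gamma=1+p/(2q)$. Call $t$ *central* if $|x(t)-p|\le\rho$. We claim that every central $t\ge\ell$ satisfies
$$\int_{t-\ell}^{t+\ell}\kappa\,w(x(s))\,ds\ge\Gamma.\tag{5}$$
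If $x$ stays in $[\rho,1-\rho]$ on either half of the interval, the integral is at least $2$. Otherwise we use $x'=w(x)u'$ and $-\beta-o(1)\le u'\le\alpha+o(1)$. A net rise of size $d$ contributes at least $d/p-o(1)$ to the integral, and a net fall contributes at least $d/q-o(1)$. So the left half contributes at least $1-O(\rho)$ and the right half at least $p/q-O(\rho)$. This proves (5) for small $\rho$.

*Step 2: a positive Jacobian.* For $0\le s\le t\le s+r$, let
$$W(t,s)=\partial_bu(t)\,\partial_au(s)-\partial_au(t)\,\partial_bu(s).$$
For $t\le r$ this equals $st(t-s)/r^3$. For $t\ge r$, the variational equation gives
$$W(t,s)=W(s\vee r,s)+\int_{(s-r)\vee0}^{t-r}\kappa\,w(x(s'))\,W(s,s')\,ds'.\tag{6}$$
Here $s+s'\le t+s-r$, and $W(s,s)=0$. Induction on $\lfloor(t+s)/r\rfloor$ shows that $W\ge0$ and that $W$ is nondecreasing in $t$.

For $t>r$, the map $(a,b)\mapsto(u(t),u(t+r))$ has Jacobian $W(t+r,t)$. We show that it is injective. Let $d$ be the difference of the functions $u$ for two distinct parameter pairs. For $t>r$, the sign of $d'(t)$ is opposite to that of $d(t-r)$.

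On $[0,r]$, $d$ is a nonzero polynomial of degree at most two that vanishes at $0$. Let $z$ be its zero in $(0,r)$, or $0$ if there is none. Then $d$ has no zero in $(z,z+r)$, since $|d|$ increases on $[r,r+z]$. If $z'$ is the next zero, $d$ is strictly monotone on $[z',z'+r]$. By induction, the zeros after $z$ are more than $r$ apart. This proves injectivity.

*Step 3: area expansion.* Let $D$ be a large constant and $S=C_2r\log N$. Call $(a,b)$ *rapid* if every closed subinterval of $[0,S]$ of length $r-D$ contains a central time. The rapid pairs form a closed set $\mathcal R$.

For a rapid pair, choose a central $t_0\in[S-r,S]$. As long as $t_j>r-2\ell$, let $t_{j+1}$ be the earliest central time that is at least $t_j-r+4\ell$. Then
$$D-4\ell\le t_j-t_{j+1}\le r-4\ell.$$
The sequence ends at some $t_n\in(2\ell,r-2\ell]$, with $n\ge S/r-2$.

Suppose $j+2\le n$. The interval $[t_{j+1}+4\ell,t_j-4\ell]$ lies after time $r$ and has length at least $D-12\ell$. Its endpoints are within $4\ell$ of central times, so the change of $u$ across it is bounded independently of $D$. For large $D$, the mean value theorem gives a point $s$ in it with $|h(x(s-r))|\le\kappa\rho$. Then $s-r$ is central, and so $t_{j+2}\le t_j-r-4\ell$.

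Put $I_j=[t_j-\ell,t_j+\ell]$ and $W_j=\min_{I_j\times I_{j+1}}W$. We have shown that $I_{j+2}\subset[s-r,t-r]$ whenever $t\in I_j$ and $s\in I_{j+1}$. By (5) and (6), $W_j\ge\Gamma W_{j+1}$. Monotonicity in $t$ and the formula for $t\le r$ give $W_{n-1}\ge r^{-3}$. One more application of (6) yields
$$W(t+r,t)\ge\Gamma W_0\ge\Gamma^{S/r-2}r^{-3}\qquad(t\in I_0).$$

For rapid pairs, $|u|\le Cr$ on $[S-2r,S+2r]$. By injectivity and the change of variables formula, $\int_{\mathcal R}W(t+r,t)\,da\,db\le Cr^2$ for each $t\in[S-2r,S+r]$. Integrating over $t$ gives
$$\operatorname{area}(\mathcal R)\le Cr^6\,\Gamma^{-S/r}.$$
For large $C_2$, this is less than the area $1/N$ of the parameter square. So some pair is not rapid.

*Step 4: reaching the large oscillation.* For this pair, some interval $[t,t+r-D]\subset[0,S]$ has no central time. Suppose that $x>p+\rho$ there; the other case is symmetric. Then $u'\le-\kappa\rho$ on $[t+r,t+2r-D]$.

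Either $x\ge p+\rho$ on all of $[t,t+r]$, or $u(t+r)\le C$. In the second case $u(t+2r-D)\le-cr$, and $x\le p-\rho$ on $[t+r+C',t+2r+C']$ for a constant $C'$. In both cases we obtain an interval of length $r$ on which $x$ stays on one side of $p$, at distance at least $\rho$.

Suppose $x\ge p+\rho$ on such an interval, and extend it maximally to the right, up to time $t'$. During the extension $u'\le-\kappa\rho$. Since $|u(s)|\le\log N+s$, we get $t'=O(r\log N)$. Now $x(t')=p+\rho$, and $u'\le-\kappa\rho$ on $[t',t'+r]$. Hence $x\le\eta/2$ on $[t'+C\log r,\,t'+C\log r+r+1]$. The mirror implication also holds. Applying one or both gives the lemma. ∎

### 6.5 Proof of Theorem 2

*The lower bound and part (b).* Start from a falling history and apply Lemma 2 repeatedly. Since $\Lambda'\ge\Lambda$, each swing leads to the next, and lasts at least $r$, except with probability at most $\exp(-(1-o(1))\Lambda+o(1))$. If $\Lambda\to\infty$, it follows that $\log T\ge(1-o(1))\Lambda$ with probability tending to one. If $\Lambda\le\log N$, the lower bound in (a) follows from $\tau\ge\delta$.

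In (b), each downward swing eliminates A with probability $e^{-\lambda}+o(1)$. If $\lambda=0$, the first swing suffices. If $\lambda>0$, then $\alpha<\beta$ gives $\Lambda'\to\infty$, so an upward swing fails with probability $o(1)$. Each swing has mean duration $O(r+\log N)$. This proves (b).

*The upper bound.* Start from any interior state with any history, and take the path $x$ of Lemma 3. Put $\omega(t)=\sqrt{Nw(x(t))}$. This changes by a factor less than $2$ in unit time. Say that $X$ *tracks* $x$ up to the integer $j$ if $\omega|U-u|\le4$ on $[0,j]$ and $\omega|U-u|\le1$ at time $j$.

We claim that there are constants $\omega_0$ (large) and $c_0>0$ with the following property. If $X$ tracks $x$ up to $j$, and $\omega\ge\omega_0$ at the integers $0,\dots,j$, then $X$ tracks $x$ up to $j+1$ with conditional probability at least $c_0$.

Suppose not. Then there is a sequence of such situations with $\omega_0\to\infty$ and conditional probability tending to zero. Tracking gives $|X-x|\le CN^{-1/2}$ before time $j$, and therefore $|h(Y)-u'|\le CN^{-1/2}$ on $[j,j+1]$. By (3), until $|U-u|\ge1$, the process $\omega(j)(U-u)$ on $[j,j+1]$ is a sum of three terms:

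- a $C$-Lipschitz function that starts in $[-1,1]$ and is known at time $j$;
- an error of size $O(1/\omega(j))$;
- a martingale with jumps $O(1/\omega(j))$, whose predictable quadratic variation grows at rate $(1+o(1))\,w(x(j))\,(1-w(X)h(Y)^2)/w(X)$.

Doob's inequality gives $\sup_{[j,j+1]}|U-u|\to0$ in probability, so we may replace $X$ by $x$ in this rate. The resulting rate is known at time $j$ and lies between two positive constants.

By the Arzelà–Ascoli theorem and the martingale central limit theorem, a subsequence converges in law to a Lipschitz function plus a Brownian motion with a strictly increasing deterministic clock. With positive probability this limit stays in $(-2,2)$ and ends in $(-1/2,1/2)$. That event is open and implies tracking up to $j+1$. This contradiction proves the claim.

Thus, with probability at least $c_0^{t_*}$, the process tracks $x$ until $t_*$ or until the first integer at which $\omega<\omega_0$. In the latter case $Nw(X)\le C$, and Lemma 1(i) gives fixation with probability at least $c$.

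In the former case $X>1-\eta$ on $[t_*-r,t_*]$. By (D), after a further mean time $O(\log N)$ the population has either fixed or reached a falling history, and Lemma 2 applies.

In all cases an attempt of mean duration $O(r\log N)$ ends in fixation with probability at least $\exp(-(1+o(1))\Lambda-Cr\log N)$. Lemma 1(ii) completes the proof. ∎

### 6.6 Fading memory as a weakly damped oscillator

We use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2). It states that if $a\in L^1(0,\infty)$ and its Laplace transform satisfies $1+\hat a\ne0$ on $\operatorname{Re}\lambda\ge0$, then the solution of $\varrho+a*\varrho=a$ belongs to $L^1(0,\infty)$.

**Lemma 4.** *Under (F) there are $\nu>0$ and a $C^1$ function $R$ with $|R(s)|+|R'(s)|\le Ce^{-\nu s}$ such that the following holds. For every bounded step function $\xi$ on $\mathbb R$, the function $y=k*\xi$ satisfies*
$$y'=k(0)\xi-\gamma y+R*y\quad\text{a.e.}$$

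*Proof.* For $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, the number $\lambda\hat k(\lambda)=\int(1-e^{-\lambda s})(-k'(s))\,ds$ has positive real part. Also $\hat k(0)=1$.

Put $a=(k+k')/k(0)$. Then $1+\hat a=(1+\lambda)\hat k/k(0)$ has no zero in the closed right half-plane. Since $\hat a$ vanishes at infinity, it has none in $\operatorname{Re}\lambda\ge-\nu$ for some small $\nu>0$. The Paley–Wiener theorem, applied to $e^{\nu s}a(s)$, shows that $e^{\nu s}\varrho$ is integrable. Differentiating $\varrho=a-a*\varrho$ twice shows that $\varrho,\varrho',\varrho''$ are $O(e^{-\nu s})$.

Now $y'+y=k(0)(\xi+a*\xi)$, and so $k(0)\xi=y'+y-\varrho*(y'+y)$. Integration by parts and $\varrho(0)=1-\gamma$ give the result with $R=\varrho+\varrho'$. ∎

We now work under the assumptions of Theorem 3. Put
$$\mu=\gamma/r,\qquad\Omega=\sqrt{\kappa k(0)/r},\qquad\varepsilon=\mu/\Omega,\qquad M=\max(\mu N,\log r).$$
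Both $\Omega$ and $\varepsilon$ have order $r^{-1/2}$. Define a velocity, a slowly moving center and a record of past velocities:
$$v=\frac{h(Y)}{\Omega},\qquad P=p-\frac1{k(0)}\int_0^\infty R(s)\big(Y(t-rs)-p\big)\,ds,\qquad \Xi=\int_0^\infty e^{-\nu s}v(t-rs)^2\,ds.$$
Lemma 4 and the Cauchy–Schwarz inequality give
$$\begin{gathered}v'=-\Omega(X-P)-\mu v,\qquad r\,\Xi'=v^2-\nu\Xi,\\ |P-p|\le C\Omega\sqrt\Xi,\qquad r|P'|\le C\Omega\big(|v|+\sqrt\Xi\big).\end{gathered}\tag{7}$$

Let $z=\operatorname{logit}X-\operatorname{logit}P$, and let $\Phi_P$ be $\Phi$ with $(p,q)$ replaced by $(P,1-P)$. Define the energies and the Hamiltonian vector field
$$H=\Phi_P(z)+\tfrac12v^2,\qquad H_0=\Phi(z)+\tfrac12v^2,\qquad\mathcal L=v\,\partial_z-\Phi'(z)\,\partial_v.$$

Call a pair of smooth functions $V(E)$, $\chi(z,v)$ *admissible* if:

- $V(0)=0$, $c(1+E)^{-2}\le V'\le C$ and $|V''|+|V'''|\le CV'$;
- $\chi$ and $\nabla\chi$ vanish at the origin, and the derivatives of $\chi$ up to order three grow at most polynomially.

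For such a pair, put
$$\Psi_\pm=V(H)+\varepsilon\chi(z,v)\pm\sqrt\varepsilon\,\Xi,\qquad F_\lambda=V'(H_0)\Big(-v^2+\lambda V'(H_0)\frac{\Phi'(z)^2}{2\Phi''(z)}\Big).$$

**Lemma 5.** *Fix an admissible pair and $\eta\in(0,1)$. Suppose that $\Xi\le C\log^2r$ and*
$$w(X)\ge r^{-3/5},\qquad|v|\le\log r.\tag{8}$$
*Then the following hold for large $r$.*

*(a) If $M=\mu N$, then*
$$\mathbb E_te^{M\Delta\Psi_+}-1\le M\delta\mu\big(F_{1+\eta}+\mathcal L\chi+r^{-1/5}H_0-c\sqrt\varepsilon\,\Xi\big)+CM\delta^2/w(X).$$

*(b) If $V'+V''\ge-C(V')^2$, then*
$$\mathbb E_te^{M\Delta\Psi_-}-1\ge M\delta\mu\big(F_{1-\eta}+\mathcal L\chi-r^{-1/5}H_0\big)+M\delta^2/\log^5r.$$

*Proof.* We write $\tilde O$ for bounds up to powers of $\log r$. Put $w=w(X)=\Phi_P''(z)$ and $\xi=X-P=\Phi_P'(z)$. The hypotheses and $r\le N$ give
$$H=O(\log^2r),\qquad z^2+|\nabla\chi|^2=\tilde O(H),\qquad\delta/w\le r^{-2/5},\qquad M\delta=\tilde O(\mu).$$

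Regard $\Psi=\Psi_\pm$ as a function of $(x,v,P,\Xi)$. Then $\partial_PH=-z$, and with the derivatives of $V$ evaluated at $H$,
$$w\Psi_x=V'\xi+\varepsilon\chi_z,\qquad w^2\Psi_{xx}=(V'+V'')\xi^2+V'w(P)+\tilde O(\varepsilon),\qquad\Psi_{xxx}=\tilde O(w^{-3}).$$

During a step, $(v,P,\Xi)$ first follows (7) for time $\delta$ with $X$ frozen. The terms of $d\Psi/dt$ that contain $P'$ are at most
$$\mu\varepsilon\,\tilde O(\sqrt H)\big(|v|+\sqrt\Xi\big)\le\mu\big(\tilde O(\varepsilon)H+\varepsilon\Xi\big)$$
in absolute value. So this part of the step changes $\Psi$ by
$$-\delta\big(\Omega V'\xi v+\mu V'v^2+\mu\xi\chi_v\big)+\delta\mu\,\mathcal E_\pm+\tilde O(\delta^2/r),$$
where
$$\mathcal E_\pm=\tilde O(r^{-1/4})H\mp(\nu/\gamma+o(1))\sqrt\varepsilon\,\Xi.$$

Then $X$ jumps by $\zeta\delta$, with $\mathbb E_t\zeta=w\Omega v$ and $\mathbb E_t\zeta^2=w$. In the Taylor expansion the terms $\Omega V'\xi v$ cancel, and we obtain
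$$\begin{aligned}\mathbb E_t\Delta\Psi={}&\delta\mu\big(-V'v^2+v\chi_z-\xi\chi_v+\mathcal E_\pm\big)\\&+\frac{\delta^2}{2w}\big((V'+V'')\xi^2+V'w(P)+\tilde O(r^{-2/5})\big).\end{aligned}\tag{9}$$

The same expansions give $\Delta\Psi=\zeta\delta V'\xi/w+\mathcal N$, where
$$|\mathcal N|\le|\zeta|\,\tilde O\big(\delta\varepsilon\sqrt H/w+\delta^2/w^2\big)+\tilde O\big(\delta\Omega\sqrt H+\delta\mu\sqrt\Xi+\delta^2/r\big).$$
Consequently
$$M\,\mathbb E_t\mathcal N^2=\delta\mu\,\tilde O\big(r^{-2/5}H+r^{-2}\Xi\big)+\frac{\delta^2}{w}\,\tilde O(r^{-4/5}),$$
which can be absorbed into the errors in (9).

Since $|M\Delta\Psi|=\tilde O(r^{-2/5})$, we have
$$M^{-1}\big(\mathbb E_te^{M\Delta\Psi}-1\big)=\mathbb E_t\Delta\Psi+\big(\tfrac12+o(1)\big)M\,\mathbb E_t(\Delta\Psi)^2.$$
Up to a constant multiple of $M\,\mathbb E_t\mathcal N^2$, the last term lies within a factor $1\pm\eta/2$ of
$$\delta\mu\cdot\frac{M}{\mu N}\cdot\frac{(V')^2\xi^2}{2w}.\tag{10}$$

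Next, $\Phi_P''/\Phi''=1+O(|P-p|)=1+\tilde O(\varepsilon)$ uniformly in $z$. By integration the same holds for $\Phi_P'/\Phi'$ and $\Phi_P/\Phi$. We may therefore replace $\xi,w,H$ by $\Phi',\Phi'',H_0$ within the stated errors. This proves (a).

For (b), we have $M\ge\mu N$. The negative part of the term $(V'+V'')\xi^2$ in (9) is at most a fraction $C/M=o(1)$ of (10). Finally, $V'w(P)\ge c/\log^4r$. ∎

### 6.7 Proof of Theorem 3

*Step 1: averaging.* The flow $\phi_s$ of $\mathcal L$ moves along the closed curves $H_0=E$. Write $\langle\cdot\rangle$ for the time average over such a curve. The divergence theorem gives
$$\oint v^2\,ds=\iint_{H_0\le E}dz\,dv,\qquad\oint\frac{(\Phi')^2}{\Phi''}\,ds=\iint_{H_0\le E}\Big(\frac{\Phi'}{\Phi''}\Big)'dz\,dv,$$
where $s$ is time along the flow. Since $(\Phi'/\Phi'')'=pe^z+qe^{-z}$, the ratio of the second integral to the first is $G(E)$. Hence
$$\langle F_\lambda\rangle=V'(E)\,\langle v^2\rangle\,\big(\tfrac12\lambda V'(E)G(E)-1\big).\tag{11}$$

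On a bounded range of energies the periods are bounded, $\langle v^2\rangle\ge cE$, and $|F_\lambda|\le CH_0$. On such a range, the smooth function $\chi_S=\int_0^S(1-s/S)\,F_\lambda\circ\phi_s\,ds$ is $O(H_0)$ for fixed $S$, and
$$F_\lambda+\mathcal L\chi_S=\frac1S\int_0^SF_\lambda\circ\phi_s\,ds=\langle F_\lambda\rangle+O(H_0/S).\tag{12}$$
Fix a small $\eta>0$.

*Step 2: the lower bound.* We may assume $\mu N\ge\log N$, since otherwise the bound follows from $\tau\ge\delta$. Then $M=\mu N$.

Choose $E_1$ and $V$ with $V'\le2(1-\eta)/G$ on $[0,E_1+1]$ and $V(E_1)\ge C_*-O(\eta)$. Let $\chi$ be $\chi_S$ for $\lambda=1+\eta$, cut off at higher energies. For large $S$, (11) and (12) give $F_{1+\eta}+\mathcal L\chi\le-cH_0$ whenever $H_0\le E_1+1$.

Start from a constant history nearest to $p$. Then $H(0)$ and $\Xi(0)$ are $O(r\delta^2)$, so $M\Psi_+(0)=o(1)$. Stop when $H>E_1$. Until then $v$, $\Xi$ and $1/w(X)$ are bounded, and $\Psi_+\le CH_0+\sqrt\varepsilon\,\Xi$. Lemma 5(a) gives
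$$\mathbb E_t\Delta e^{M\Psi_+}\le\delta\mu\,e^{M\Psi_+}(C-cM\Psi_+)\le C\delta\mu.$$
At the stopping time, $\Psi_+\ge V(E_1)-o(1)$. Optional stopping yields
$$\Pr[T\le t]\le(2+Ct)\exp\big(-(V(E_1)-o(1))\mu N\big).\tag{13}$$
Since $\eta$ is arbitrary, this proves the lower bound.

*Step 3: leaving the region (8).* Now choose $V$ with $V'\ge2(1+2\eta)/G$ everywhere, $V'(E)=E^{-2}$ for large $E$, and $V(\infty)\le C_*+O(\eta)$. This is possible because $G$ grows exponentially. Such a $V$ satisfies the hypothesis of Lemma 5(b).

Take $\lambda=1-\eta$. At high energies we use $\chi_\infty=2V'(H_0)zv$, for which
$$F_\lambda+\mathcal L\chi_\infty=V'\Big(v^2-2z\Phi'+\lambda V'\frac{(\Phi')^2}{2\Phi''}\Big).$$
The bracket is at least $H_0/2$ for large $H_0$. Indeed, $z\Phi'\le\Phi+C$, which settles the case $\Phi\le H_0/4$. In the other case $|z|\ge H_0/4$, and the last term is at least $cH_0^{-2}e^{H_0/4}$.

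At bounded energies, (11) and (12) give $F_\lambda+\mathcal L\chi_S\ge cH_0$ for large $S$. Let $\chi$ be a convex combination of $\chi_S$ and $\chi_\infty$ whose weight is a smooth cutoff function of $H_0$. Since $\mathcal LH_0=0$, we get an admissible pair with
$$F_\lambda+\mathcal L\chi\ge c\,V'(H_0)H_0\quad\text{everywhere.}$$

Start from any history, and let $\sigma$ be the first time at which (8) fails. Always $|v|\le1/\Omega$, so $\Xi\le C\log^2r$ from time $\nu^{-1}r\log r$ until $\sigma$. During this period $V'(H_0)\ge c/\log^4r$, and Lemma 5(b) gives
$$\mathbb E_t\Delta e^{M\Psi_-}\ge\delta^3e^{M\Psi_-}.$$
Moreover, $-o(1)\le\Psi_-\le V(\infty)+o(1)$ throughout the period, including its last step. Optional stopping gives
$$\mathbb E\sigma\le Cr\log r+N^2\exp\big((V(\infty)+o(1))M\big).\tag{14}$$

*Step 4: fixation after leaving.* Restart the clock at $\sigma$. We show that fixation occurs within time $r$ with probability at least $\exp(-o(N/r)-C\log r)$. By Lemma 1(i), it suffices to reach $w(X)\le r^{-2}$ with such a probability. We use $|Y'|\le2k(0)/r$ and the following fact.

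**(E)** If $X(0)\le1/2$ and the bias is at most $-b<0$ for a time $t\ge12b^{-1}\log r$, then $X$ reaches $[0,r^{-2}]$ by time $t$ with probability at least $1/4$.

Indeed, $X$ is then a supermartingale, so it reaches $[3/4,1]$ with probability at most $2/3$. Below $3/4$, its mean is multiplied by at most $1-b\delta/4$ in each step. Markov's inequality gives (E).

By symmetry, two cases remain.

Suppose first that $v<-\log r$. The bias is then at most $-b=-\frac12\Omega\log r$ for a time $2t$, where $t=c\sqrt r\log r$. Note that $bt\ge c\log^2r$. If $X\ge1-r^{-2}$, there is nothing to prove. Otherwise, while $X>1/2$, the mean of $1-X$ is multiplied by at least $1+b\delta/2$ in each step. By optional stopping, $X$ reaches $[0,1/2]$ by time $t$ with probability at least $r^{-2}-e^{-bt/3}$. With (E), the overall probability is at least $r^{-2}/8$.

Suppose next that $|v|\le\log r$ and $X\le2r^{-3/5}$. The bias is then at most $b=r^{-9/20}$ for a time $\sqrt r$. During this time let $\mathbb Q$ use the bias $\min(h(Y),-b)$. By (E), the target is reached with $\mathbb Q$-probability at least $1/4$. Each step costs entropy at most $Cb^2w(X)$, and $\mathbb E_{\mathbb Q}\sum\delta b\,w(X)\le X(0)$. So the total entropy is at most
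$$CNbX(0)\le CNr^{-21/20}=o(N/r),$$
and Lemma 1(iii) gives the required probability.

Combining this with (14), Lemma 1(ii) and $M\le\mu N+\log N$, we obtain
$$\log\tau\le(C_*+O(\eta)+o(1))\,\mu N+O(\log N).$$
The last constant is independent of $\eta$. Letting $\eta\to0$ completes the proof. ∎

### 6.8 Proofs of Corollaries 1 and 2

The assertions about $\tau$ in Corollary 1 follow by substitution in Theorems 2(a) and 3. For convergence in probability, Markov's inequality gives the upper bounds. The lower bounds are the first paragraph of Section 6.5 and (13).

For Corollary 2, let $r_j\to\infty$ and fix a sign. Choose $N_j$ so that $N_j^{-1}\log\tau$ is within $e^{-r_j^2}$ of $V^\pm(r_j)$ and $N_j\ge e^{r_j^2}$. The hypotheses of the relevant theorem hold along this sequence, and its error term is negligible. This gives the stated asymptotics. ∎
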